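# Nonmeasurable Policy Improvement in Partially Observable Markov Decision Problems with Two Criteria

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A partially observed Markov chain with finitely many states, signals and controls is usually controlled through the conditional distribution of its state [18]. For a real-valued discounted cost there is an optimal stationary policy which is Borel [2], so nothing is lost by requiring measurability. Furukawa [5] considered vector-valued costs, and Ichikawa [9] carried that theory over to partial observation. In [9] policies are compared at all initial distributions simultaneously, and *every* mapping from distributions to controls counts as a stationary policy. This makes sense, since only countably many distributions can be reached from a given one. We ask whether it matters. Can a nonmeasurable policy be uniformly better than a policy on which no measurable one essentially improves?

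It can, already in the detection of a two-state chain from binary signals, with the two kinds of error as criteria. For explicit rational data, all measurable stationary policies, randomized or not, have the same weighted average cost. Yet announcing the state which is more probable *2-adically* beats abstention by a fixed margin, in both criteria and at every initial distribution (Theorem 2.1). For other data this rule is almost always right, while no measurable stationary policy guarantees appreciably more than coin tossing (Theorem 2.2). With suitable signals and costs the phenomenon occurs for every positive invertible transition matrix and every discount factor (Theorem 2.3). It never occurs for triangular transition matrices (Theorem 2.4).

The closest earlier results concern games and colouring rules. Simon [14] and Hellman [6] found Bayesian games with no measurable exact or approximate equilibria. Simon and Tomkowicz [15] raised the possibility of natural optimization problems with only nonmeasurable solutions, and problems of local optimization of this kind were constructed in [16] and [1]. Those examples are equilibrium conditions on shift spaces built for the purpose. Here there is one decision maker, the data are finite and classical, and the gap is in the cost attained. We know of no earlier example of this kind.

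Several ideas are borrowed. Paradoxes from fractional linear maps go back to von Neumann [12]. The use of a 2-adic valuation on the reals is Monsky's [11], and Lemma 2.4 is a ping-pong argument in the manner of Tits [19]. White [20] observed that memory can help with vector-valued criteria. Theorem 2.4 follows the approach to games of Hellman and Levy [7], [8].

**2. The model.** We use the notation of [9]. There are $N\ge2$ hidden states, a signal space $S=\{1,\dots,M\}$ and a finite control space $U$. Under the control $u$ the hidden chain $y_t$ moves according to the matrix $P^u$, and the new state $i$ emits the signal $s$ with probability $r^u_{is}$. *Throughout, each $P^u$ is invertible and each $r^u_{is}$ is positive.* Let $X$ be the simplex of probability row vectors, $R^u_s=\mathrm{diag}(r^u_{is})$, and $\mathbf 1$ a vector of ones. The probability of the signal $s$ and the updated distribution are
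$$\{s|x,u\}=xP^uR^u_s\mathbf 1,\qquad T(x|s,u)=xP^uR^u_s/\{s|x,u\}.$$

All policies are stationary. A policy $\pi$ assigns to each $x\in X$ a probability vector $\pi(\cdot|x)$ on $U$, and $\Delta=U^X$ is the set of nonrandomized policies. Given $Q^u\in\mathbb R^{N\times p}$ and $0<\beta<1$, the cost $C_\pi:X\to\mathbb R^p$ is the unique bounded solution of
$$C_\pi(x)=\sum_u\pi(u|x)\Big[xQ^u+\beta\sum_s\{s|x,u\}\,C_\pi(T(x|s,u))\Big].\tag{2.1}$$
The cost $C^H_\pi(x)$ of the first $H$ stages involves only finitely many values of $\pi$. For a constant $c$ depending only on the model,
$$\|C_\pi(x)-C_\pi^H(x)\|_\infty\le c\beta^H.\tag{2.2}$$

Inequalities between vectors are componentwise. "Measurable" and "a.e." refer to the normalized Lebesgue measure $dx$ on $X$. The matrices $P^uR^u_s$ generate a countable group $\Gamma$ of projective transformations. A *class* is a nonempty intersection of $X$ with a $\Gamma$-orbit. The cost on a class depends only on the policy on that class. Since $\Gamma$ preserves null sets, the classes meeting a null set have null union, and measurable policies have measurable costs.

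**Definition 2.1** [9]. A policy $\delta_*\in\Delta$ is *optimal* if $\delta\in\Delta$ and $C_\delta\le C_{\delta_*}$ on $X$ imply $C_\delta=C_{\delta_*}$.

The existence of optimal policies, left open in [9], is easily settled.

**Lemma 2.1.** For each $\delta_0\in\Delta$ there is an optimal $\delta_*$ with $C_{\delta_*}\le C_{\delta_0}$.

*Proof.* The product space $\Delta$ is compact, and $\delta\mapsto C_\delta(x)$ is continuous by (2.2). Hence the sets $\{\delta':C_{\delta'}\le C_\delta\}$ are compact, and any chain of them has nonempty intersection. Apply Zorn's lemma. ∎

*Remark.* The space $\Delta$ is not sequentially compact: let $\delta_n(x)$ record the $n$th binary digit of $x_1$. So Lemma 2.2 of [9] does not hold as stated. We do not use it.

**Definition 2.2.** A model is *paradoxical* if both of the following hold.

(i) There is an integrable $\lambda:X\to\mathbb R^p$, with all components positive a.e., such that $\int\lambda\cdot C_\pi\,dx$ has the same value for all measurable policies $\pi$.

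(ii) There are a constant policy $\delta_0\in\Delta$, a policy $\delta\in\Delta$ and $\eta>0$ such that $C_\delta\le C_{\delta_0}-\eta\mathbf 1$ everywhere on $X$.

**Lemma 2.2.** In a paradoxical model, a measurable $\pi$ with $C_\pi\le C_{\delta_0}$ a.e. satisfies $C_\pi=C_{\delta_0}$ a.e. Every optimal $\delta_*$ with $C_{\delta_*}\le C_{\delta_0}$ is nonmeasurable.

*Proof.* The first assertion follows from (i). If $\delta_*$ were measurable, we would therefore have $C_{\delta_*}=C_{\delta_0}$ on some whole class. Replacing $\delta_*$ by $\delta$ on that class lowers the cost there and changes it nowhere else, contrary to optimality. ∎

We call a model *passive* if $P^u=P=(p_{ij})$ and $(r^u_{is})=R=(r_{is})$ do not depend on $u$. We then write $\{s|x\}$ and $T_sx$, and put
$$(Af)(x)=\sum_s\{s|x\}f(T_sx).$$
Let $A^*$ be the positive operator on $L^1(X)$ defined by $\int w\,Af\,dx=\int (A^*w)f\,dx$. The next two lemmas are the sources of (i) and (ii), respectively.

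**Lemma 2.3.** In a passive model, let $w_1,\dots,w_p$ be integrable. Suppose that $w(x)\cdot xQ^u$ does not depend on $u$, and that $\beta A^*w_i<w_i$ a.e. for each $i$. Then (i) holds with $\lambda_i=w_i-\beta A^*w_i$.

*Proof.* By (2.1), $\int\lambda\cdot C_\pi\,dx=\int w\cdot(C_\pi-\beta AC_\pi)\,dx=\int w(x)\cdot xQ^u\,dx$. ∎

A *valuation* of a field is a map $v$ from its nonzero elements to an ordered abelian group, with $v(0)=\infty$, such that $v(ab)=v(a)+v(b)$ and $v(a+b)\ge\min(v(a),v(b))$. If one term of a sum has smaller value than all the others, the sum has that value. By Chevalley's theorem [4, §3.1], every valuation of a subfield of $\mathbb R$ extends to $\mathbb R$, with a possibly larger value group. This uses the axiom of choice.

**Definition 2.3.** A valuation $v$ of $\mathbb R$ *separates* a passive model if

- all $p_{ij}$ have the same finite value;
- for each $s$, the function $i\mapsto v(r_{is})$ has a unique minimizer $i_s$;
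- for $i\ne j$, the function $s\mapsto v(r_{is}/r_{js})$ is one-to-one.

We denote by $G$ the set of $x\in X$ for which $i\mapsto v(x_i)$ has a unique minimizer, and by $j(x)$ this minimizer.

**Lemma 2.4.** Suppose that $v$ separates the model.

(a) If $x\in G$, then $T_sx\in G$ and $j(T_sx)=i_s$. The map $(x,s)\mapsto T_sx$ is one-to-one on $G\times S$.

(b) For any $x\in X$, at most $N(N-1)/2$ signals satisfy $T_sx\notin G$.

*Proof.* The coordinates of $xP$ are positive. For $y=T_sx$ we have
$$v(y_i/y_j)=v\big((xP)_i/(xP)_j\big)+v(r_{is}/r_{js}).\tag{2.3}$$
If $x\in G$, every coordinate of $xP$ has the value $v(x_{j(x)})+v(p_{11})$, so the first term on the right vanishes. Hence $y\in G$, $j(y)=i_s$, and $y$ determines $s$. It also determines $x$, because $PR_s$ is invertible. For arbitrary $x$, $y\notin G$ forces (2.3) to vanish for some pair $i<j$, and for each pair this happens for at most one $s$. ∎

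**A detection problem.** Let $N=M=p=2$ and
$$P=\begin{pmatrix}1-\varepsilon&\varepsilon\\ \varepsilon&1-\varepsilon\end{pmatrix},\qquad R=\begin{pmatrix}r&\bar r\\ \bar r&r\end{pmatrix},\qquad 0<\varepsilon<\tfrac12<r<1,\quad \bar r=1-r.$$
The controls $1$ and $2$ announce the corresponding state, and the control $0$ abstains. The loss $\ell_i(u)$ in state $i$ is $0$ for a correct announcement, $1$ for a wrong one and $1/2$ for abstention. Thus $\ell_1(u)+\ell_2(u)=1$. We take $Q^u=\mathrm{diag}(\ell_1(u),\ell_2(u))$, so that the $i$th criterion counts the losses suffered in state $i$:
$$C_{\pi,i}(x)=E_x\sum_{t\ge0}\beta^t1_{\{y_t=i\}}\ell_i(u_t).$$
Let $D_i(x)=\sum_{t\ge0}\beta^t(xP^t)_i$. The policy $\delta_0\equiv0$ has cost $(D_1,D_2)/2$, as does tossing a fair coin.

Fix an extension $v$ of the 2-adic valuation to $\mathbb R$, and define the *2-adic rule*
$$\delta_v(x)=\begin{cases}1,&v(x_1)<v(x_2),\\ 2,&v(x_2)<v(x_1),\\ 0,&v(x_1)=v(x_2).\end{cases}$$
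If $1/\varepsilon$ is an even integer and $v(r)<v(\bar r)$, then $v$ separates the model, and Lemma 2.4 gives
$$\delta_v(T_sx)=s,\qquad x\in G.\tag{2.4}$$

**Theorem 2.1.** For $\varepsilon=0.001$, $r=0.52$ and $\beta=0.97$ the detection problem is paradoxical. In fact $C_{\delta_v}\le C_{\delta_0}-0.01\cdot\mathbf 1$ on $X$.

*Proof.* Since $r=13/25$ and $\bar r=12/25$, (2.4) holds. Put $F=C_{\delta_0}-C_{\delta_v}$ and $\gamma=1-2\varepsilon=0.998$, so that $(xP^t)_i=\gamma^tx_i+(1-\gamma^t)/2$.

Let $x\in G$. At each time $t\ge1$ the rule announces the last signal, which is wrong with probability $0.48$ in either state. Since $30.3<\sum_{t\ge1}(\beta\gamma)^t<30.31$ and $\sum_{t\ge1}\beta^t>32.33$,
$$F_i(x)\ge-\tfrac12x_i+0.02\sum_{t\ge1}\beta^t(xP^t)_i\ge(0.606-0.5)x_i+0.0202>0.02 .$$
Let $x\notin G$. The two policies agree until $G$ is entered. By Lemma 2.4(b) this happens within two steps with probability at least $1-r^2$. Hence $F_i(x)\ge0.02\,\beta^2(1-r^2)>0.01$, which proves (ii).

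For (i) take $w(x)=(x_2,x_1)$. Then $w(x)\cdot xQ^u=x_1x_2$ for all $u$. By Lemma 2.3 it suffices to show that $\beta A^*x_i<x_i$ a.e. for both coordinate functions $x_i$.

The map $x\mapsto\xi=xP$ sends the measure $x_i\,dx$ to a measure with density at most $\gamma^{-2}\xi_i$. Next the signal $s$ sends $\xi$ to a point $y$. Writing $n_s(y)=y_1/r_{1s}+y_2/r_{2s}$, we have
$$\xi_i=\frac{y_i}{r_{is}n_s(y)},\qquad \Big|\frac{d\xi_1}{dy_1}\Big|=\frac1{r\bar r\,n_s(y)^2},$$
and the signal has probability $1/n_s(y)$. Therefore
$$(A^*x_i)(y)\le\gamma^{-2}y_i\sum_s\frac1{r\bar r\,r_{is}\,n_s(y)^4}.$$
The sum is convex in $y$. Its values at the two ends of $X$ are
$$\frac{r^3+\bar r^3}{r\bar r}=\frac{0.2512}{0.2496},\qquad \frac{r^5+\bar r^5}{(r\bar r)^2}=\frac{0.0635008}{0.06230016},$$
both less than $1.02$. Finally $1.02\,\beta=0.9894<\gamma^2$. ∎

*Remark.* At rational $x$ the rule is explicit: write $x_1/x_2$ in lowest terms, announce $1$ if the denominator is even and $2$ if the numerator is even, and otherwise abstain. Also, the model is paradoxical for almost all $(\varepsilon,r)$ near the values above. Indeed the estimates have slack, and if $r$ is transcendental over $\mathbb Q(\varepsilon)$, any extension of the $\bar r$-adic valuation of $\mathbb Q(\varepsilon)(\bar r)$ separates the model.

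The margin in Theorem 2.1 is small, but the gap can be almost as large as coin tossing permits. Define the *error rates* $\mathcal E_i^\pi=C_{\pi,i}/D_i\in[0,1]$.

**Theorem 2.2.** For every $\eta>0$ there are rational $\varepsilon,r,\beta$ and an absolutely continuous probability measure $\mu$ on $X$ such that
$$\mathcal E_1^{\delta_v}\le\eta,\qquad \mathcal E_2^{\delta_v}\le\eta\qquad\text{on }X,$$
while every measurable policy $\pi$ satisfies $\int(\mathcal E_1^\pi+\mathcal E_2^\pi)\,d\mu\ge1-\eta$.

*Proof.* Let $r=n/(n+2)$ with $n\ge3$ odd, and let $1/\varepsilon$ be an even integer. Then (2.4) holds. Write $x^t$ for the distribution at time $t$. By Lemma 2.4, at most one word of $t-1$ signals leads from $x^0=x$ to a point $x^{t-1}\notin G$. Given the hidden path, this word has probability at most $r^{t-1}$. So the conditional expected loss of $\delta_v$ at time $t$ is at most $\bar r+r^{t-1}$, a bound which is trivial for $t=0$.

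The sequence $q_t=(xP^t)_i$ either increases or stays in $[1/2,1]$. Hence $q_t\le2q_{t'}$ for $t\le t'$, and $\beta^tq_t\le2(1-\beta)D_i(x)$. It follows that
$$\mathcal E_i^{\delta_v}(x)\le\bar r+\frac{2(1-\beta)}{r\bar r}.$$
Choose $n$ and then a rational $\beta$ so that this is at most $\eta$. The choice does not involve $\varepsilon$.

Let $\mu$ be the measure under which $\log(x_1/x_2)$ is uniform on $[-\Lambda,\Lambda]$. Define probability measures $\nu_i^\varepsilon$, also for $\varepsilon=0$, by
$$\int f\,d\nu_i^\varepsilon=\int\frac1{D_i(x)}\,E_x\sum_{t\ge0}\beta^t1_{\{y_t=i\}}f(x^t)\,\mu(dx).$$
They do not depend on the policy. With $\ell_i^\pi(x)=\sum_u\pi(u|x)\ell_i(u)$ we have $\int\mathcal E_i^\pi d\mu=\int\ell_i^\pi d\nu_i^\varepsilon$ and $\ell_1^\pi+\ell_2^\pi=1$. Hence
$$\int(\mathcal E_1^\pi+\mathcal E_2^\pi)\,d\mu\ge1-\|\nu_1^\varepsilon-\nu_2^\varepsilon\|,\tag{2.5}$$
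where $\|\nu\|=\sup_B|\nu(B)|$.

For $\varepsilon=0$, $\nu^0_i$ is the mixture, with weights $(1-\beta)\beta^t$, of the laws of $x^t$ when $x^0$ has law $\mu$ and the signals are drawn independently from row $i$ of $R$. Each signal translates $\log(x_1/x_2)$ by $\pm L$, where $L=\log(r/\bar r)$. So the law of $x^t$ is within $tL/(2\Lambda)$ of $\mu$, and we can fix $\Lambda$ with $\|\nu_1^0-\nu_2^0\|<\eta$.

Now let $\varepsilon\to0$. Each signal word contributes to $\nu_i^\varepsilon$ the image, under a fractional linear map, of a continuous density on the support of $\mu$. The density converges uniformly and the map converges in $C^1$ to a diffeomorphism, so this contribution converges in norm. Words of length at least $H$ contribute mass $O(\beta^H)$ uniformly in $\varepsilon$, because $D_i(x)\ge x_i$ is bounded below on the support of $\mu$. Thus $\|\nu_i^\varepsilon-\nu_i^0\|\to0$, and (2.5) gives the assertion for small $\varepsilon$. ∎

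**Positive transition matrices.** The examples above have a slowly moving chain and $\beta$ near $1$. We now show that neither is needed. Fix any invertible stochastic matrix $P$ with positive entries and any $\beta\in(0,1)$. For $\tau>0$ put
$$a_i(x)=x_i+\tau\quad(i=1,2),\qquad b(x,y)=\max_{i=1,2}\frac{a_i(y)}{a_i(x)}.$$
We consider passive models with
$$U=\{-J,\dots,J\},\qquad xQ^u=u\,\big(-a_1(x),\,a_2(x)\big).\tag{2.6}$$
The right side is affine on $X$, so it defines a matrix $Q^u$. A control exchanges one criterion for the other at a rate depending on $x$. The policy $\delta_0\equiv0$ has cost $0$.

**Lemma 2.5.** Suppose that some valuation separates the model and that $M>N(N-1)/2$. Let $m>0$ be a continuous function with $J\ge\max m+2$ and
$$\beta\sum_s\{s|x\}\,b(x,T_sx)\,m(T_sx)\ge m(x)+3,\qquad x\in X.\tag{2.7}$$
Then (ii) holds.

*Proof.* If $y=T_sx$ with $x\in G$, then $x$ is determined by $y$, by Lemma 2.4. Let $\iota(y)$ be an index attaining the maximum in $b(x,y)$. For all other $y$ put $\iota(y)=1$. Define
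$$f_i(y)=a_i(y)m(y)1_{\{\iota(y)=i\}},\qquad d_i=(\beta Af_i-f_i)/a_i .$$
On $G$, (2.7) says that $d_1+d_2\ge3$. Hence the interval $[1-d_1(x),\,d_2(x)-1]$ contains an integer. Let $\delta(x)$ be the one of least absolute value. It belongs to $U$, since $d_i\ge-m$. Outside $G$ put $\delta=0$.

Let $F=-C_\delta$. By (2.1), on $G$ we have
$$F_1-f_1=a_1(d_1+\delta)+\beta A(F_1-f_1),\qquad F_2-f_2=a_2(d_2-\delta)+\beta A(F_2-f_2).$$
The first terms on the right are at least $\tau$. Since $T_sG\subset G$ and all the functions are bounded, taking infima over $G$ gives $F_i\ge f_i+\tau/(1-\beta)\ge\tau$ on $G$. From $x\notin G$ no cost is incurred until $G$ is entered, and by Lemma 2.4(b) some signal leads there at once. Hence $F_i(x)\ge\beta\tau\min_{j,s}r_{js}$. ∎

We must find signals for which Lemmas 2.3 and 2.5 both apply. We first do so with a continuum of signals.

The interior $X^\circ$ of $X$ is an abelian group under $(\xi\circ z)_i=\xi_iz_i/(\xi\cdot z)$. The coordinates $\log(z_i/z_N)$ identify it with $\mathbb R^{N-1}$. Its Haar measure is $dh(z)=dz/\Pi(z)$, where $\Pi(z)=\prod_iz_i$. Let state $i$ emit a signal $z\in X^\circ$ with density $Nz_i$. If $\xi=xP$, the signal has density $N\xi\cdot z$ and leads to the distribution $y=\xi\circ z$. By the invariance of $h$, $y$ has the density
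$$\kappa(\xi,y)=N(\xi\cdot z)\frac{\Pi(z)}{\Pi(y)}=\frac N{\Pi(\xi)}\Big(\sum_i\frac{y_i}{\xi_i}\Big)^{-N-1}.\tag{2.8}$$
Since $XP$ is a compact subset of $X^\circ$, the transition density $k(x,y)=\kappa(xP,y)$ is continuous and strictly positive on $X\times X$.

**Lemma 2.6.** There are a rational $\tau>0$ and strictly positive continuous functions $m,W$ on $X$ such that, for all $x,y\in X$ and $i=1,2$,
$$\beta\int k(x,y')\,b(x,y')\,m(y')\,dy'>m(x),\tag{2.9}$$
$$\beta\int\frac{W(x')}{a_i(x')}\,k(x',y)\,dx'<\frac{W(y)}{a_i(y)}.\tag{2.10}$$

*Proof.* Let $B$ be the integral operator on $C(X)$ with kernel $kb$, and let $\rho(\tau)$ be its spectral radius. The kernel is continuous and strictly positive. By Jentzsch's theorem [10], $\rho(\tau)$ is an eigenvalue of $B$ and of its transpose, with strictly positive continuous eigenfunctions.

The spectral radius is monotone and homogeneous in the kernel. Hence $\rho$ is continuous. As $\tau\to\infty$ we have $b\to1$ uniformly, so $\rho(\tau)\to1$. Next put $I=\int a_1/a_2\,dx=\int a_2/a_1\,dx$ and $k_0=\min k$. Then
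$$B(1/a_1)\ge k_0I/a_2,\qquad B(1/a_2)\ge k_0I/a_1 .$$
Adding these gives $\rho(\tau)\ge k_0I$. This tends to infinity as $\tau\to0$, because $\int x_1/x_2\,dx=\infty$. So there is a least $\tau_0>0$ with $\beta\rho(\tau_0)=1$, and $\beta\rho(\tau)>1$ for $\tau<\tau_0$.

At $\tau=\tau_0$ let $V$ be the positive eigenfunction of the transpose, and define
$$(K_if)(y)=\beta\int f(x)\,k(x,y)\,\frac{a_i(y)}{a_i(x)}\,dx,\qquad W=\max(K_1V,K_2V).$$
Then $W\le V$. If $y_1=y_2$, then $a_i(y)/a_i(x)<b(x,y)$ whenever $x_i>x_{3-i}$, and so $W(y)<V(y)$. Since $K_i$ has a strictly positive kernel, it follows that
$$K_iW<K_iV\le W\quad\text{everywhere on }X.$$
This is (2.10) at $\tau_0$. By compactness it remains true, with the same $W$, for a rational $\tau$ slightly below $\tau_0$. For this $\tau$ the positive eigenfunction $m$ of $B$ satisfies (2.9). ∎

We now pass to finitely many signals. We use the invariant metric $d(z,z')=\max_{i,j}\log\big(z_iz'_j/(z_jz'_i)\big)$ on $X^\circ$. Note that $d(z,z')\le\theta$ implies $z_i\le e^\theta z_i'$ for all $i$.

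For each $\theta>0$ choose disjoint Borel sets $Z_1,\dots,Z_M\subset X^\circ$ of positive measure and diameter at most $\theta$, with $M\ge N^2$, such that the numbers $t_{is}=\int_{Z_s}Nz_i\,dz$ satisfy $\sum_st_{is}>e^{-\theta}$ for each $i$. Let $\mathcal R_\theta$ be the set of stochastic $N\times M$ matrices $R$ with
$$e^{-\theta}<r_{is}/t_{is}<e^\theta\quad\text{for all } i,s.$$
It is open among stochastic matrices. It is nonempty, as we see by normalizing the rows of $(t_{is})$.

**Lemma 2.7.** Let $\varphi$ be continuous on $X\times X$, and let $w\ge0$ be continuous on $X$. As $\theta\to0$,
$$\sum_s\{s|x\}\varphi(x,T_sx)=\int k(x,y)\varphi(x,y)\,dy+o(1),\tag{2.11}$$
$$(A^*w)(y)\le\int w(x)k(x,y)\,dx+o(1),\tag{2.12}$$
uniformly in $R\in\mathcal R_\theta$, $x\in X$ and almost all $y$.

*Proof.* Let $r_s$ be the $s$th column of $R$, and let $z^s\in X^\circ$ be proportional to it. Then $T_sx=(xP)\circ z^s$. For $z\in Z_s$ we have $t_{is}/t_{js}\le e^\theta z_i/z_j$, and hence $d(z,z^s)\le3\theta$. Moreover $\{s|x\}$ differs from $\int_{Z_s}N(xP)\cdot z\,dz$ by a factor between $e^{-\theta}$ and $e^{\theta}$, and the signals outside $\bigcup Z_s$ have probability less than $1-e^{-\theta}$. So (2.11) follows from the uniform continuity of $\varphi$.

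Let $\psi$ be the density, with respect to $h$, of the image of $w\,dx$ under $x\mapsto xP$. It is continuous on the compact set $XP$ and zero outside, hence upper semicontinuous. By the invariance of $h$,
$$(A^*w)(y)=\frac1{\Pi(y)}\sum_s\psi(\xi^s)\,(\xi^s\cdot r_s),\qquad\text{where }\xi^s\circ z^s=y .$$
Let $\psi_\theta(\xi)$ be the supremum of $\psi$ on the closed ball of radius $3\theta$ about $\xi$. Define $\xi(z)$ by $\xi(z)\circ z=y$. For $z\in Z_s$ we have $d(\xi(z),\xi^s)\le3\theta$. Therefore
$$\psi(\xi^s)(\xi^s\cdot r_s)\le e^{\theta}\int_{Z_s}\psi(\xi^s)\,N\xi^s\cdot z\,dz\le e^{4\theta}\int_{Z_s}\psi_\theta(\xi(z))\,N\xi(z)\cdot z\,dz .$$
Sum over $s$, and use (2.8) and the fact that $z\mapsto\xi(z)$ preserves $h$. We obtain
$$(A^*w)(y)\le e^{4\theta}\int\psi_\theta(\xi)\,\kappa(\xi,y)\,dh(\xi).$$
As $\theta\downarrow0$, $\psi_\theta$ decreases to $\psi$. For $\theta\le1$ these functions are uniformly bounded and supported in a fixed compact subset of $X^\circ$, on which $\kappa(\cdot,y)$ is bounded uniformly in $y$. So the right side tends uniformly to $\int\psi\kappa\,dh=\int w(x)k(x,y)\,dx$. ∎

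**Theorem 2.3.** Let $P$ be any invertible stochastic matrix of order $N\ge2$ with positive entries, and let $0<\beta<1$. There are finitely many controls with rational cost matrices in $\mathbb R^{N\times2}$, an integer $M$, and a nonempty open set $\mathcal R$ of stochastic $N\times M$ matrices, such that the passive model is paradoxical for almost every $R\in\mathcal R$. If $P$ is rational, it is also paradoxical for a dense set of rational $R\in\mathcal R$.

*Proof.* Take $\tau,m,W$ from Lemma 2.6. Multiply $m$ by a constant so that the two sides of (2.9) differ by at least $4$, and use the costs (2.6) with $J\ge\max m+2$. Put $w_i=W/a_i$, so that $w(x)\cdot xQ^u=0$. By Lemma 2.7 we can fix $\theta$ so small that every $R\in\mathcal R=\mathcal R_\theta$ satisfies (2.7) and $\beta A^*w_i<w_i$ a.e. By Lemmas 2.3 and 2.5, the model is then paradoxical whenever some valuation separates it.

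For this it is enough to have
$$v(p_{ij})=0\ \text{ for all }i,j,\qquad v(r_{is})=(i-s)^2\ \text{ for }s\ne i.\tag{2.13}$$
Indeed $r_{ii}=1-\sum_{s\ne i}r_{is}$ then has value $0$, so the second formula holds for $s=i$ too. The unique minimizer is $i_s=\min(s,N)$, and $v(r_{is}/r_{js})=(i-j)(i+j-2s)$ is one-to-one in $s$.

For almost every $R$ the entries $r_{is}$, $s\ne i$, are algebraically independent over the countable field $\mathbb Q(P)$. Give $r_{is}$ the weight $(i-s)^2$. Assign to a polynomial in these entries, with coefficients in $\mathbb Q(P)$, the least weight of its monomials. This defines a valuation of the field of fractions, and any extension to $\mathbb R$ satisfies (2.13).

If $P$ is rational, take a prime $q$ dividing no numerator or denominator of its entries, and extend the $q$-adic valuation to $\mathbb R$. The rationals of any prescribed $q$-adic value are dense in $\mathbb R$, so (2.13) holds for a dense set of rational $R$. ∎

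**Triangular transition matrices.** The situation is different when the chain cannot return to a state it has left, as in hypothesis testing, change detection and deterioration models. Here the model need not be passive.

**Theorem 2.4.** Suppose that all $P^u$ are upper triangular. Let $g:X\to\mathbb R^p$ be Borel, and suppose that $C_\delta\le g$ for some $\delta\in\Delta$. Then there are Borel policies $\delta_n\in\Delta$ with $\limsup_nC_{\delta_n}\le g$ a.e. If the model is passive, there is a Borel randomized policy $\pi$ with $C_\pi\le g$ a.e. No model with upper triangular $P^u$ is paradoxical.

*Proof.* The group $\Gamma$ is solvable, hence amenable. We use the following theorem [13], [3]. If a countable amenable group acts on a standard probability space by Borel maps preserving null sets, then on an invariant conull Borel set its orbit relation is an increasing union of Borel equivalence relations with finite equivalence classes. Apply this to projective space, and restrict these relations to $X$. We obtain relations $\sim_n$ on a conull union of classes $X_0\subset X$.

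Let $K$ be an equivalence class of $\sim_n$. Call $\sigma:K\to U$ *acceptable* if
$$C^H_\sigma(x)\le g(x)+c\beta^H\mathbf 1$$
whenever $H\le n$ and $K$ contains all points reachable from $x$ in at most $H$ steps under any controls. By (2.2) the restriction of $\delta$ is acceptable. Order $K$ lexicographically, and let $\delta_n$ be the lexicographically first acceptable map on each $K$. Outside $X_0$ let $\delta_n$ be constant. Since $K$ is finite and acceptability is a Borel condition, $\delta_n$ is Borel.

For fixed $x\in X_0$ and $H$, the finitely many points reachable in at most $H$ steps are $\sim_n$-equivalent to $x$ for all large $n$. Then $C_{\delta_n}(x)\le g(x)+2c\beta^H\mathbf 1$. This proves the first assertion.

Regard the $\delta_n$ as a bounded sequence in $L^2(X;\mathbb R^U)$. By weak compactness and Mazur's lemma, there are finite convex combinations $\pi_n$ of $\delta_n,\delta_{n+1},\dots$ which converge a.e. to a Borel policy $\pi$. For almost every $x$ they converge on the whole class of $x$, and then $C_{\pi_n}(x)\to C_\pi(x)$ by (2.2). In a passive model the cost is affine in the policy. Hence $C_\pi\le g$ a.e.

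Finally, if the model were paradoxical, we could take $g=C_{\delta_0}-\eta\mathbf 1$. Fatou's lemma would give $\limsup_n\int\lambda\cdot C_{\delta_n}dx<\int\lambda\cdot C_{\delta_0}dx$, contrary to (i). ∎

**Corollary 2.1.** Let $P$ be an invertible stochastic $2\times2$ matrix with positive diagonal, and let $0<\beta<1$. There is a paradoxical passive model with these data if and only if $p_{12}p_{21}>0$.

*Proof.* If $p_{12}p_{21}>0$, apply Theorem 2.3. Otherwise $P$ is upper triangular after renumbering the states, and Theorem 2.4 applies. ∎

**Final remarks.** The sizes $N=M=p=2$ in Theorem 2.1 are the least possible for a passive model. For $p=1$ there is a Borel policy with least cost everywhere. For $M=1$ the group $\Gamma$ is cyclic, and the proof of Theorem 2.4 uses only its amenability.

The results depend on stationarity and on the comparison at all initial distributions. In the detection problem a controller with memory can simply repeat the last signal. The valuation lets a stationary policy read that signal from the current distribution, and Theorem 2.1 shows that no measurable or randomized substitute obtains the same benefit. By Lemma 2.2, the policy improvement of [9], started at $\delta_0$ and carried out with measurable choices, never changes the cost outside a null set. In Solovay's model of set theory [17], where all sets of reals are measurable, abstention in Theorem 2.1 has no uniform stationary improvement at all.

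We have not classified the transition matrices which have zero entries but are not triangular. The proof of Theorem 2.4 excludes every model with amenable $\Gamma$, while Lemmas 2.4 and 2.6 use the positivity of $P$.
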